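# Complete cancellation of crowds in a reduced strategy space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a large number $N$ of agents with memory $m$, the crowd-anticrowd theory of the minority model predicts a volatility of order $N/2^{m/2}$. It rests on the fact that the strategies of a reduced space are pairwise uncorrelated or anticorrelated. We show that this property does not determine even the order of the volatility. For every number $s\ge2$ of strategies per agent, all large $m$ and almost every prescribed initial history, we construct reduced spaces whose volatility has any chosen order between $N\,\mathrm{poly}(m)/4^m$ and $N$, with probability tending to one as $N\to\infty$. In one further space the crowds cancel exactly: at fixed $m$, the volatility is $O(\sqrt N)$ with probability bounded away from zero. This order is optimal. Ties are broken in a fixed order, although the first result also holds for exponentially long times with coin tosses. The spaces depend on the initial history, and the game settles on a short cycle of histories.

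## 1. Introduction

When many agents choose from a common stock of strategies by past performance, large numbers of them end up acting together. The minority model of Challet and Zhang [1] is the standard setting for this effect. Johnson, Hart and Hui [2] explained its volatility by dividing the population into clusters. Each cluster consists of the crowd using one strategy and the anticrowd using the opposite strategy, and correlations between clusters are neglected. When the agents greatly outnumber the strategies, the anticrowds are too small to offset the crowds, and the predicted volatility is proportional to $N$.

This paper determines how much volatility the neglected correlations can remove. We keep the rules of the game, the zero initial scores and the uniform draw of strategies, and we vary only the reduced strategy space. We find that the inter-cluster terms can remove the entire contribution of order $N$, even though the crowds stay as large as the theory expects. We also prove lower bounds which mark the limits of this effect.

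## 2. Minority Model

An odd number $N$ of agents repeatedly choose between rooms $+1$ and $-1$. If $A(t)$ is the sum of their choices at turn $t=1,2,\dots$, the outcome is $w(t)=-\operatorname{sgn}A(t)$. The history is the string of the last $m$ outcomes, starting from a given string $\mu_0$. A strategy assigns a room to each of the $P=2^m$ histories.

A *reduced space* is a set of $2P$ strategies, any two of which are orthogonal or opposite. Equivalently, it consists of the rows of a Hadamard matrix of order $P$ and their negatives. The recursive construction of Ref. [1] gives Sylvester matrices, up to column signs. We allow every Hadamard matrix.

Each agent draws $s\ge2$ strategies independently and uniformly from the space. A strategy's score starts at zero, rises by one when it predicts the outcome, and otherwise falls by one. Each agent plays its highest-scoring strategy. With *fixed-order* ties it prefers the earliest drawn. With *coin-toss* ties it uses a fresh random order at each turn. The volatility $\sigma$ is the root-mean-square deviation of the attendance from $N/2$:
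$$\sigma^2=\limsup_{T\to\infty}\frac1{4T}\sum_{t\le T}A(t)^2 .$$

Let $n_R$ agents use strategy $R$ at turn $t$, and put $A_\mu(t)=\sum_R n_RR(\mu)$. Orthogonality gives
$$\sigma_{\rm cr}^2(t):=\frac14\sum_{\{R,-R\}}(n_R-n_{-R})^2=\frac1{4P}\sum_\mu A_\mu(t)^2. \tag{1}$$
The theory of Ref. [2], developed in Refs. [3,4], identifies $\sigma^2$ with the average of this crowd sum. For $s=2$ and $N\gg P$ it gives $\sigma\approx N/(2\sqrt{3P})$ [3].

The identification is exact if histories are replaced by independent random strings, as in Ref. [5]. For real histories, Hart and Johnson [4] assume that all histories are visited with similar frequency and that the initial history is unimportant. Ho *et al.* [6] found numerically that real histories give a larger volatility than random ones in the crowded regime, with both proportional to $N$. Analytic treatments of this regime in the full strategy space also find fluctuations of order $N$ [7,8]. Imposing biased initial scores is known to reduce the volatility [9]. We know of no earlier result showing that the choice of reduced space alone can suppress crowding.

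Below, $c,C>0$ denote constants depending only on $s$, whose values may change.

**Theorem 1.** *Let $s\ge2$ and $m\ge m_0(s)$. For all but $Cm^2$ initial histories $\mu_0$, and every $\varepsilon\in[m^C4^{-m},1]$, there is a reduced space, independent of $N$, with the following property. With fixed-order ties,*
$$c\,\varepsilon N\le |A(t)|\le C\varepsilon N\qquad\text{for all }t\ge Cm,$$
*except with probability at most $Cm\,e^{-cN/m^2}+Ce^{-c\varepsilon^2N}$. With coin-toss ties the same holds for $Cm\le t\le T$, with the last term multiplied by $T$.*

Taking $\varepsilon$ to be a large multiple of $N^{-1/2}$ gives $\sigma=O(\sqrt N)$ with probability close to one, for fixed-order ties and $m^3\le N\le16^m/m^{2C}$. A single space serves for all large $N$ if a smaller probability is accepted.

**Theorem 2.** *For the same $s$, $m$ and $\mu_0$ there is a reduced space such that, with fixed-order ties and for every $\delta>0$,*
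$$\liminf_{N\to\infty}\Pr(\sigma\le\delta\sqrt N)\ge p(s,\delta)>0 .$$

**Theorem 3.** *Let $s\ge 2$, and take any reduced space and initial history.*

*(a) With fixed-order ties, $\limsup_{N\to\infty}\Pr(\sigma\le\delta\sqrt N)\le C(m,s)\,\delta$.*

*(b) If $N\ge45P$, then with probability at least $1-e^{-N/64}$ the draw is such that $\sigma^2_{\rm cr}(t)\ge N^2/(64P)$ at every even $t$.*

*(c) Take such a draw and fixed-order ties. If all scores are $o(t)$, and eventually every history occurs in every $W$ consecutive turns, then $\sigma\ge N/[16(s+1)W\sqrt P]$.*

By (a), the order $\sqrt N$ in Theorem 2 is optimal. By (b), the crowd sum in our examples is at least of the order $N^2/P$ predicted by the theory, so the reduction comes from correlations between clusters.

## 3. Cancellation Between Crowds

We begin with the mechanism. Suppose the histories run round a cycle of length $n$. A small fraction of the strategies are always right on this cycle, and their opposites are always wrong. Every other strategy is right exactly half the time.

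The agents holding a perfect strategy form a crowd that always wins. The remaining agents lose on balance, because some of them keep switching to a strategy just before it fails. The size of this loss depends on the scores with which the strategies enter the cycle. We shall choose those scores so that the two effects balance at every turn. Section 4 shows how the game can generate them from zero.

**The vote.** Prescribe a sequence of outcomes. For a uniformly chosen strategy, let $X$ be its score before a given turn and $e=\pm1$ its increment at that turn. The law of $(X,e)$ is invariant under negation. Let $V$ be the sum of the increments of the $N$ strategies played. The prescribed outcome occurs exactly when $V<0$, and $|V|=|A|$. The variable $V$ is a sum of $N$ independent, identically distributed signs. We call their mean $f$ the *vote*.

The score $x$ occupies the quantile interval $[\alpha_x,\beta_x]=[\Pr(X<x),\Pr(X\le x)]$. An agent plays a strategy of that score with probability $\beta_x^s-\alpha_x^s$, which is the crowd size of Ref. [2] with ties included. Put $\Psi(u)=u^s+(1-u)^s$. Pairing $x$ with $-x$ gives, under either tie rule,
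$$f=\sum_{x>0}[\Psi(\beta_x)-\Psi(\alpha_x)]\,E[e\mid X=x]=E[\theta(X)e],\qquad 
\theta(x)=\frac{\Psi(\beta_x)-\Psi(\alpha_x)}{2(\beta_x-\alpha_x)}. \tag{2}$$
On $[0,1]$ we have $|\Psi'|\le s$ and $c\le\Psi''\le C$. Hence, for $x<x'$ in the support of $X$,
$$|\theta|\le \frac s2,\qquad \theta(x')-\theta(x)\ge c\Pr(X\in\{x,x'\}),\qquad E[\theta(X)X]\ge\tfrac12E|X|. \tag{3}$$
For the last inequality, $E[\theta(X)X]$ is the mean maximum of $s$ copies of $X$. This is at least $\frac12E|X-X'|\ge\frac12E|X|$, where $X'$ is an independent copy.

**Hadamard matrices with prescribed columns.** A *system of order $M$*, where $M$ is a power of two, is a random sign vector with the law of a uniform row of a Hadamard matrix of order $M$, restricted to some of its columns. Distinct products of independent fair signs form a system, since they are columns of a Sylvester matrix. Coordinates may be permuted or negated. The next lemma uses the standard generalized tensor product [10].

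**Lemma 1.** *(i) An equal mixture of $K=2^i$ systems of order $M$ and equal length is a system of order $KM$. In particular, the order can always be doubled.*

*(ii) Let $b,b'$ be systems of order $M$, coupled in any way with joint probabilities in $M^{-1}\mathbb Z$. If $z$ is an independent fair sign, then $(b,zb')$ is a system of order $2M$.*

*Proof.* (i) Let the matrices be $H^{(j)}$, with the chosen columns first, and let $B$ be the Sylvester matrix of order $K$. The matrix with entry $H^{(j)}_{ik}B_{jl}$ in row $(i,j)$ and column $(k,l)$ is Hadamard. Use the columns $(k,1)$.

(ii) Order the rows of the two matrices $H,H'$ so as to realize the coupling, and use $\begin{pmatrix}H&H'\\H&-H'\end{pmatrix}$. ∎

**An exact balance.** All probabilities in a system are dyadic rationals, so we need an arithmetic lemma. For $\nu\in\{0,1\}$, assign to the interval $[x-2h,x+2h]$ the value
$$g_\nu(x,h)=\Psi(x+2h)+\Psi(x-2h)-\Psi(x+\nu h)-\Psi(x-\nu h).$$
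This is an integer polynomial divisible by $h^2$. For intervals inside $[0,1]$,
$$ch^2\le g_\nu\le Ch^2,\qquad 0<\partial_hg_\nu\le Ch. \tag{4}$$
Let $\tau_i=\pm1$ according as $i$ has an even or odd number of binary ones. Prouhet's identity [11] states that, for a polynomial $Q(x)=c_dx^d+\dots$ of degree at most $d$,
$$\sum_{i=0}^{2^d-1}\tau_iQ(x+it)=(-1)^dd!\,2^{d(d-1)/2}c_d\,t^d. \tag{5}$$
It follows by taking successive differences with steps $t,2t,\dots,2^{d-1}t$. The proof below follows an idea familiar from the representation of integers as sums of distinct powers [12].

**Lemma 2.** *Fix $\nu$ and an interval $J\subset[\frac12,1]$ with distinct dyadic endpoints. There are an integer $\kappa\ge1$ and a number $u_*>0$ with the following property. If $0<u<u_*$ and $u/\kappa$ is dyadic, then $u$ is the sum of the values of finitely many non-overlapping subintervals of $J$ with dyadic endpoints.*

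*Proof.* Let $\Psi$ have degree $d+2$, and let $M$ be a large power of two. The interval $[(4j-2)/M,(4j+2)/M]$ has value $G(j)/M^{d+2}$. Here $G$ is an integer polynomial of degree $d$, whose leading coefficient is independent of $M$.

By (5), the points $j+it$, $0\le i<2^d$, split into two sets whose $G$-sums differ by $\kappa t^d$, for a fixed positive integer $\kappa$. We call these points a *switch* of step $t$. We shall use either the lower or the higher set from each switch. If $d=0$, the lower set is empty.

Put $H=\gamma M$, where $\gamma$ is a small fixed power of two. Lay out, disjointly, $2^d$ switches of each step $1,2,4,\dots,H/2$ and $H$ interleaved switches of step $H$. They fit in $2\cdot4^dH$ consecutive integers. Expansion in base $2^d$ shows that raising switches can add any multiple of $\kappa$ in $[0,\kappa H^{d+1}]$. For $d=0$ this is immediate.

Take $\kappa$ disjoint copies of the layout, translated by multiples of $\kappa$. For small $\gamma$, all their intervals fit in the left half of $J$. The sum $B$ of $G$ over all lower sets is divisible by $\kappa$, and $B=O(M^{d+1})$.

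Finally, place one interval at the centre $x_0$ of the right half of $J$. Choose $h$ to be the largest multiple of $\kappa/M$ with $g_\nu(x_0,h)\le u-B/M^{d+2}$. By (4), $h=O(\sqrt u)$, so the interval fits if $u$ is small. For large $M$, the remainder
$$M^{d+2}\,[u-g_\nu(x_0,h)]-B$$
is a non-negative integer divisible by $\kappa$. By (4) it is at most $C\kappa(\sqrt u+o(1))M^{d+1}$. This is below $\kappa H^{d+1}$ if $u_*$ is small, so the switches can supply it. ∎

**The cycle.** Put $q=3s^2+1$. Apply Lemma 2 to $\nu=0$ with $J_0=[\frac58,\frac{21}{32}]$, and to $\nu=1$ with $J_1=[\frac34,\frac{25}{32}]$. Fix a power of two $n>2^q$ such that both conclusions hold for
$$u=\Psi(1)-\Psi\!\left(1-\tfrac1{2n}\right).$$
Such an $n$ exists because $u\to0$, the number $u/(2n-1)$ is dyadic, and every odd integer divides $2n-1$ for infinitely many powers of two $n$.

A *core* is a system $(a_1,\dots,a_n,b_1,\dots,b_{\ell_0})$ such that $a=(1,\dots,1)$ on an event $\mathcal W$ of probability $1/n$, and $\sum_k a_k=0$ off $\mathcal W$. The $a_k$ will be the increments on the cycle, and $Z=\sum_jb_j$ the score on entry.

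Multiply the core by an independent fair sign. Rank the strategies with $a=(1,\dots,1)$ first, their opposites last, and the others by $Z+a_1+\dots+a_{k-1}$. The *limiting vote* $f_k$ is the vote for the increment $a_k$ under this ranking.

**Lemma 3.** *There is $\ell_0=\ell_0(s)$ such that, for each $\lambda\in\{0,1,\frac12,\frac14,\dots\}$, some core satisfies*
$$-C\lambda^2\le f_k\le-c\lambda^2\qquad(1\le k\le n).$$
*Its order is at most $C/\lambda$, or at most $C$ when $\lambda=0$.*

*Proof.* With equal probability, let $a$ be a uniform row of the Sylvester matrix of order $n$, or such a row rotated by one place. Let $b_1$ be an independent fair sign. Half the Sylvester rows have opposite entries in each pair of positions $(2i-1,2i)$. Hence there are disjoint events outside $\mathcal W$:

- $E_0$, of probability $1/8$, on which $a_{2i}=-a_{2i+1}$ for $1\le i<n/2$ and $b_1=-a_1$;
- $E_1$, of probability $1/4$ and independent of $b_1$, on which $a_{2i-1}=-a_{2i}$ for $1\le i\le n/2$.

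*Kicks.* Let $D$ be a power of two and $F$ an event of probability $1/D$. Couple a Sylvester row of order $D$ so that it is all ones exactly on $F$, and append it to $b$ by Lemma 1(ii). This adds $zD$ to $Z$ on $F$, with $z$ a fresh fair sign, and adds zero elsewhere. By subdividing, we can give such a *kick* of size $D$ to any event whose probability is a multiple of $1/D$. Events are always subdivided using independent fair bits.

Partition the complement of $\mathcal W$ into events of dyadic probability, and kick them by large, widely separated amounts. After symmetrization, an event of probability $8h$ fills one quantile interval $[x-2h,x+2h]$ in $[\frac12,1-\frac1{2n}]$, the same at every turn. In that interval the increments are $za_k$, where $z$ is the sign of the kick. The intervals can be put in any order. We use three kinds of group.

*Odd groups.* Take $F\subset E_0$. Before an even turn all scores in its interval equal $D$, and the contribution to (2) is zero. Before an odd turn $k$ the score is $D-za_k$. The upper half of the interval then has increment $-1$ and the lower half $+1$. The contribution is $-g_0(x,h)$.

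*Even groups.* Take $F\subset E_1$, so that $zb_1$ and $za_k$ are independent fair signs. Before an odd turn the score is $D+zb_1$, and the contribution is zero. Before an even turn $k$ it is $D+zb_1-za_k$. The top quarter has increment $-1$, the bottom quarter has $+1$, and the middle half has mean zero. The contribution is $-g_1(x,h)$.

*Neutral groups.* Take any $F$ on which $(a,b_1)$ is constant. Split it into equal parts $i=0,\dots,2^s-1$, and kick them into consecutive intervals with centres $x_i$. On the half of part $i$ where $z=\tau_i$, apply a second kick $D'$. Take $D'\ge4n$ sufficiently large, and take all first kicks to be distinct powers of two of size at least $8D'$.

Interval $i$ now consists of three separated scores. Their masses are $h,2h,h$ and their increments are $\tau_ia_k,-\tau_ia_k,\tau_ia_k$. The contribution is
$$\tau_ia_k\,[\Psi(x_i+2h)-2\Psi(x_i+h)+2\Psi(x_i-h)-\Psi(x_i-2h)].$$
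The bracket has degree less than $s$ in $x_i$, and the $x_i$ are equally spaced. By (5), the sum over $i$ vanishes at every turn.

*Assembly.* By Lemma 2, place odd groups in $J_0$ with total value $u$, and even groups in $J_1$ with total value $u$. Each family uses probability at most $1/16$. Reserve a further $1/32$ from each of $E_0,E_1$, and use it to fill $[\frac12,\frac{17}{32}]$ with neutral groups. Fill all other gaps with neutral groups made from the remaining probability.

The perfect strategies contribute $u$ to every limiting vote, and the odd or the even groups contribute $-u$. Thus $f_k=0$ for all $k$. This is the core for $\lambda=0$.

For $\lambda=1$, turn the two reserved events into one odd and one even group instead. Give them kicks smaller than all other first kicks in either core, and leave the other groups unchanged. Every kick adds a multiple of $n$ coordinates. We can therefore equalize the lengths of the two cores by kicks of size $n$ on $\mathcal W$, which do not affect $f_k$.

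For general $\lambda$, mix the two cores with weights $1-\lambda$ and $\lambda$, using Lemma 1(i). Nothing changes above quantile $17/32$. Below it, the neutral groups are rescaled and remain neutral. The two extra groups have $h=\lambda/256$, so (4) gives the result. ∎

## 4. Reaching the Cycle

The game must generate the score $Z$ itself, which requires negative votes along the way. We leave the first $q$ outcomes to chance. For each resulting word $\omega\in\{\pm1\}^q$ we prepare a *branch*, which enters its own cycle after $\ell$ turns.

**Lemma 4.** *For large $m$ and each core of Lemma 3, there are $\ell\in[3m,7m]$ and a system, invariant under negation, of order at most $m^C/\lambda$ (or $m^C$ if $\lambda=0$). It has one coordinate $\xi_v$ for each word $v$ of length less than $q$. For each $\omega$ it has separate coordinates $e_{q+1},\dots,e_\ell$ and $n$ cycle coordinates. In branch $\omega$, put $e_i=\omega_i\xi_{\omega_1\cdots\omega_{i-1}}$ for $i\le q$, and $X_j=e_1+\dots+e_j$. Then:*

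*(i) the vote of $(X_j,e_{j+1})$ is at most $-c/m$ for $q\le j<\ell$;*

*(ii) the cycle coordinates are $z_\omega a$, and $X_\ell=z_\omega Z$ off $\mathcal W$. Here the $z_\omega$ are fair signs, independent of one another and of the core.*

*Proof.* We shall choose a large constant $r>q$, then a small power of two $\eta$, and then let $m$ be large.

*Step 1: padding.* Given $1+\log_2D$ independent fair signs, call the $D$ products of an odd number of them a *block*. Its sum is $\pm D$ if all the generators agree, which has probability $1/D$, and is zero otherwise. The mean modulus of the sum is therefore one.

Let $L$ be the power of two in $[3m,6m)$. In the *basic padding*, the $\xi_v$ and the coordinates $e_{q+1},\dots,e_r$ of all branches are independent fair signs. Each branch has $q+1$ blocks. For each $i\le q$, one block has $e_i$ as a generator. The last block has $e_{q+1},\dots,e_r$ as generators. All other generators are new. The lengths are $L/2,L/4,\dots$, with the last length repeated, so they total $L$.

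We also need modified paddings. Suppose $X_j$ is a sum of $j\ge q$ independent fair signs. Then $\theta(X_j)$ is not linear in those signs. If it were, symmetry and (3) would give
$$\tfrac s2\ge\theta(j)=E[\theta(X_j)X_j]\ge\tfrac12E|X_j|\ge\tfrac12\sqrt{j/3},$$
contrary to $j>3s^2$. The last inequality follows from Hölder's inequality and $EX_j^4\le3j^2$. Since $\theta$ is odd, $\theta(X_j)$ has a nonzero Fourier coefficient on some set $T_j\subset\{1,\dots,j\}$ of odd size at least three. Let $\rho_j$ be its sign.

For each $\omega$ and $q\le j<r$, modify branch $\omega$ alone as follows. Set $e_{j+1}=-\rho_j\prod_{i\in T_j}e_i$. Use $r$ blocks of total length $L$, each generated by one $e_i$ and new signs, with lengths chosen as before.

In every padding, the coordinates are distinct odd products of independent signs, up to sign and counting each $\xi_v$ once. So each padding is a system invariant under negation. Mix them, giving weight $\eta$ to each modified padding and the remaining weight, at least $1/2$, to the basic one. The order is at most $m^C$.

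In any branch, the density of $(e_1,\dots,e_r)$ relative to the uniform law $E_{\rm u}$ is
$$1-\eta\sum_{j=q}^{r-1}\rho_j\,e_{j+1}\prod_{i\in T_j}e_i .$$
For $q\le j<r$ the vote is thus $-\eta\rho_jE_{\rm u}[\theta(X_j)\prod_{T_j}e_i]$. As $\eta\to0$, the function $\theta$ tends to its value for independent signs. These votes are therefore negative constants for small fixed $\eta\le r^{-2}$.

*Step 2: attaching the cores.* With probability $1-O(1/m)$, the padding sums to zero in every branch. By Lemma 1(ii), form the copies $z_\omega(a,b)$ and append the padding, coupled so that its exceptional event lies in $\mathcal W$. The fresh sign does not alter the law of the padding.

Apart from its cycle, each branch now has $\ell=L+\ell_0$ coordinates. Their sum $Z^*$ equals $z_\omega Z$ outside a subset of $\mathcal W$ of probability $O(1/m)$. This proves (ii), in whatever order the coordinates are used. Moreover,
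$$E|Z^*|\le\ell_0+q+1+\eta r^2\le K:=\ell_0+q+2,$$
and $K$ does not depend on $r$.

*Step 3: ordering.* Use $e_1,\dots,e_r$ first, and the other $\ell-r$ coordinates in uniformly random order. For $r\le j<\ell$, the vote is
$$\frac{E[\theta(X_j)(Z^*-X_j)]}{\ell-j}. \tag{6}$$
We show that the numerator is at most $-c$, uniformly in $\lambda$. Condition on all coordinate values, with $|Z^*|\le\ell_0$. The later increments are then drawn without replacement from an urn whose proportion of plus signs is $\frac12+O(1/m)$.

For $r\le j\le2r$, the increments after the $r$th are asymptotically independent fair signs. Hence $E|X_j|\ge E|X_r|-o(1)\ge\frac12\sqrt{r/3}-o(1)$.

For $2r\le j\le\ell-r$, both the sample and its complement have size at least $r$. By Stirling's formula, every atom of the hypergeometric law is $O(r^{-1/2})$. So $E|X_j|$ is again at least an absolute constant times $\sqrt r$.

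In both ranges, (3) bounds the numerator by $sK/2-E|X_j|/2$. We fix $r$ large enough to make this at most $-1$.

For $j=\ell-i$ with $1\le i<r$, the pair $(Z^*,Z^*-X_j)$ is within $o(1)$ of $(Y,\Xi)$ in total variation. Here $Y=z_\omega Z$, and $\Xi$ is an independent sum of $i$ fair signs. The numerator is the mean of a bounded function of $s$ independent draws, so it is within $o(1)$ of
$$E[\theta(Y-\Xi)\,\Xi]=-\tfrac12E\big[\,|\Xi|\,\big(\theta(Y+|\Xi|)-\theta(Y-|\Xi|)\big)\big],$$
where $\theta$ now belongs to the law of $Y-\Xi$. Since $Y$ has an atom of mass at least $1/(2\ell_0+1)$, (3) shows that this is at most $-c$.

*Step 4: finitely many orders.* Each vote is Lipschitz, in total variation, in the law of $(X_j,e_{j+1})$. This law has at most $2\ell+2$ atoms. Sample $2^{\lceil5\log_2\ell\rceil}$ orders independently. By Hoeffding's inequality [13] and a union bound, some such list approximates every atom of every one of these laws to within $o(\ell^{-2})$. The votes change by $o(1/\ell)$. Mixing over this list by Lemma 1(i) gives the required system. ∎

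We next find distinct histories to carry these coordinates.

**Lemma 5.** *For all but $Cm^2$ initial histories, each word $\omega$ can be continued to an outcome sequence whose histories have period $n$ from turn $\ell+1$ onwards. This can be done so that the histories at turns $1,\dots,\ell+n$ are all distinct, within and between branches, except that branches share a turn while their previous outcomes agree.*

*Proof.* Since $n>2^q$, we can give each branch its own word consisting of $k$ plus signs followed by $n-k$ minus signs, with $0<k<n$. Each such word has least period $n$, and no two are rotations of one another.

From outcome $\ell-m+1$ onwards, repeat the branch's word. Choose outcome $\ell-m$ to break the periodicity. Choose $\mu_0$, and outcomes $q+1,\dots,\ell-m-1$ of every branch, independently at random.

Consider two of the histories that are required to differ. Suppose first that both end in at least $n$ bits of the periodic part. In different branches, their last $n$ bits differ. In the same branch, they differ in the length of their longest $n$-periodic suffix, or else in their phase.

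Otherwise one of them contains at least $m-q-n$ random bits. If the two occur at different turns, equality determines each such bit from a bit at a fixed nonzero time shift. Revealing the bits in the appropriate time order bounds the probability by $2^{q+n-m}$.

If they occur at the same turn, there are two cases. When they contain all outcomes so far, they differ. When they do not, they contain no bit of $\mu_0$, their random bits are independent, and the same bound applies.

There are $O(m^2)$ pairs. The failure probability is thus $O(m^22^{-m})$, and only $O(m^2)$ values of $\mu_0$ can have no successful continuation. ∎

*Proof of Theorem 1.* Choose $\lambda$ with $\varepsilon/4<\lambda^2\le\varepsilon$. For a suitable constant in the theorem, the system of Lemma 4 has order at most $P$. It can therefore be realized by columns of a Hadamard matrix of order $P$.

Assign $\xi_v$ to the history reached after the word $v$. Assign every other coordinate, multiplied by the prescribed outcome, to its history from Lemma 5. Assign the unused columns to the unused histories arbitrarily. This defines a reduced space, and along each branch the increments of a uniform strategy have the law in Lemma 4.

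The first $q$ outcomes select a branch. The game follows it as long as the sums $V$, computed from the prescribed outcomes, are negative. By Lemma 4(i) and Hoeffding's inequality, they are negative at turns $q+1,\dots,\ell$ in all branches, except with probability $Cm\,e^{-cN/m^2}$.

Let $V_{\omega,k}$ be the sum of the agents' increments at position $k$ of the cycle under the limiting ranking. We claim that in *every* lap, each agent's actual increment is at most its limiting increment.

- If the agent holds a perfect strategy, its limiting increment is $+1$.
- Otherwise, it either plays an always-wrong strategy, with increment $-1$, or makes its limiting choice. This is because the scores off $\mathcal W$ repeat in every lap.

Thus the game stays on the cycle for ever if all $V_{\omega,k}<0$. Scores on entry have modulus at most $\ell$. After turn $3\ell$ the limiting ranking is therefore the actual one, and $|A(t)|=|V_{\omega,k}|$.

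By Lemma 3 and Hoeffding's inequality, every $V_{\omega,k}$ lies within $N|f_k|/2$ of $Nf_k$, except with probability $Ce^{-c\varepsilon^2N}$. This proves the fixed-order statement. With coin tosses, make the same comparison using the tie order of each turn, and take a union bound over $T$ turns. ∎

*Proof of Theorem 2.* Use $\lambda=0$. One agent's vector of limiting increments, indexed by $(\omega,k)$, has mean zero. By Lemma 4(ii), its law depends only on $s$. It equals $(1,\dots,1)$ with positive probability, since a strategy can be perfect in all branches.

The vector $(V_{\omega,k}/\sqrt N)$ therefore converges in law to a centred Gaussian whose support is a linear space containing $(1,\dots,1)$. The open box with all coordinates in $(-\delta,0)$ meets this space, so it has Gaussian probability $p(s,\delta)>0$. On this event the preceding proof gives $\sigma\le\delta\sqrt N$, unless the game leaves its branch before the cycle. The probability of leaving tends to zero. ∎

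For $s=2,3$, the range of $\varepsilon$ in Theorem 1 is optimal up to the factor $m^C$. In these cases $\Psi$ is quadratic, so (2) makes every vote an integer multiple of $(2P)^{-2}$. A nonzero limiting value of $|A|/N$ is therefore at least $4^{-m-1}$.

## 5. Limits to Cancellation

*Proof of Theorem 3.* (a) With fixed-order ties, $A(t)$ is always one of finitely many sums, indexed by a history and a ranking of the space with ties allowed. Each is a sum of $N$ independent, identically distributed signs. Both signs have probability at least $2^{-s}$, since all of an agent's strategies may agree. Each sum thus has modulus at most $2\delta\sqrt N$ with probability at most $C\delta+o(1)$. A union bound proves (a).

(b) Before an even turn all scores are odd. The set $U$ of strategies with positive score then contains one member of each opposite pair. There are $2^P$ such sets. An agent holds a member of a given set with probability $1-2^{-s}\ge3/4$.

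Except with probability $2^Pe^{-N/32}\le e^{-N/64}$, every such set is met by the draws of at least $5N/8$ agents. An agent who holds a member of $U$ plays one. Hence $\sum_{R\in U}(n_R-n_{-R})\ge N/4$, and the Cauchy–Schwarz inequality proves (b).

(c) Let $B(t)$ count the agents whose played strategy is no longer among their best after turn $t$. All scores have the same parity, so the sum of the agents' best scores changes by $-|A(t)|+2B(t)$. Since scores are $o(t)$,
$$2\sum_{t\le T}B(t)=\sum_{t\le T}|A(t)|+o(T).$$

Let $Q(t)$ count all agents who switch strategy after turn $t$. A switch not counted in $B$ moves to an earlier draw, and an agent can make at most $s-1$ such switches in succession. Therefore
$$2\sum_{t\le T}Q(t)\le s\sum_{t\le T}|A(t)|+o(T).$$

By (1) and (b), at each even turn some history $\mu$ has $|A_\mu|\ge N/(4\sqrt P)$. This history occurs within $W$ turns, and each switch in the meantime changes $A_\mu$ by at most two. So $\sum(|A|+2Q)\ge N/(4\sqrt P)$ over every sufficiently late block of $2W$ turns starting at an even turn.

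The long-run mean of $|A|$ is therefore at least $N/[8(s+1)W\sqrt P]$. The volatility is at least half of this. ∎

## 6. Summary

Orthogonality of the strategies and the sizes of the crowds do not determine the volatility of the minority model. With fixed-order ties, correlations between clusters can reduce it from order $N$ to the optimal order $\sqrt N$, at fixed memory and from zero initial scores. A real-history version of the formula of Ref. [2] therefore needs a further hypothesis on the space or on the dynamics.

Our spaces are adapted to one initial history. They produce permanent winners and a short cycle of histories, and Theorem 3(c) shows that linearly growing scores or unbounded gaps between visits are necessary for exact cancellation. The results do not contradict the simulations of Refs. [2,3,6]. It remains open whether comparable cancellation can occur in a Sylvester space, from a random initial history, or with all histories visited equally often.
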